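\documentclass[a4paper,12pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\let\eps\varepsilon
\newcommand*{\toN}[1][n]{[1..#1]}
\newcommand*{\ev}{\mathbf{e}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\Ecal}{\mathcal{E}}
\newcommand*{\vtop}{\overline{v}}
\newcommand*{\wbot}{\underline{w}}
\DeclareMathOperator{\support}{support}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\BR}{BR}

\title{Uniqueness and Existence of Nash Equilibria in Non-Zero-Sum Games Repeated Until Collision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.2em}

\begin{abstract}
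In a \emph{Repeated-Until-Collision} (RUC) game, two players repeat a matrix game until they choose the same action. One maximizes her total score under a non-negative matrix $A$, and the other minimizes her total cost under a non-negative matrix $B$. For irreducible matrices, Murhekar and Sharma found a stationary Nash equilibrium (NE) and proved that it is unique up to equivalence when $A=B$. They asked whether uniqueness holds when $A\neq B$, and whether NE exist when collisions are specified by an arbitrary matrix. We answer both questions.

For irreducible matrices, we prove uniqueness up to equivalence whenever $A\le B$ and the Perron roots differ by less than an explicit positive bound, and also whenever there are only two actions. Uniqueness can fail when the difference equals the bound. With three or more actions, it can fail even when $A$ and $B$ are positive and differ in one entry, and deciding it is coNP-hard. Finally, we characterize the collision matrices for which an NE exists for all non-negative payoffs, and show that approximate NE exist for every collision matrix.
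\end{abstract}

\section{Introduction}

Repeating a bimatrix game usually creates many Nash equilibria. A player who sees her opponent's past moves can reward cooperation and punish deviation, and this sustains outcomes that are unstable in a single round. It is therefore of interest to find repeated games whose equilibrium is unique, and to understand why.

Murhekar and Sharma \cite{MS} proposed one such class, the \emph{Repeated-Until-Collision} (RUC) games. An RUC game is given by non-negative $n\times n$ matrices $A$ and $B$. In each round, the \emph{max player} picks a row $i$ and the \emph{min player} simultaneously picks a column $j$. The former scores $A_{i,j}$ and the latter pays $B_{i,j}$. Play stops after the first round with $i=j$, and each player cares about her own expected undiscounted total. Such games model pursuit-evasion, repeated hide-and-seek, and hand cricket.

\subparagraph{The Perron equilibrium.}
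Let $\graph(A)$ be the digraph with an edge $(i,j)$ whenever $i\ne j$ and $A_{i,j}>0$. Call $A$ \emph{irreducible} if $n\ge2$ and this digraph is strongly connected. Let $A$ and $B$ be irreducible, with Perron roots $\rho_A$ and $\rho_B$. Let $x^*$ be the left Perron vector of $B$ and $y^*$ the right Perron vector of $A$, each scaled to sum to 1. The main results of \cite{MS} are these.
\begin{enumerate}
\item Playing $(x^*,y^*)$ in every round is a Nash equilibrium (NE), with score $\rho_A$ and cost $\rho_B$. We call it the \emph{Perron equilibrium}.
\item It is the only NE in stationary strategies iff $\graph(A)\subseteq\graph(B)$.
\item If $A=B$, then the NE is \emph{unique up to equivalence}: every NE plays $(x^*,y^*)$ after every collision-free history.
\end{enumerate}
The proof of the last result interchanges equilibrium strategies, which is specific to zero-sum games. In applications, however, the evader's gain need not equal the pursuer's loss. The pursuer may also cover several locations at once, or detect the evader only with some probability. This leads to the two questions left open in \cite[Section 5]{MS}:
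\begin{quote}
\textit{Is the equilibrium of a non-zero-sum RUC game unique up to equivalence? Do equilibria exist under more general collision rules?}
\end{quote}

\subsection{Our Results}

By the second result above, uniqueness for irreducible matrices is only in question for the following pairs.

\begin{definition}
The pair $(A,B)$ is \emph{admissible} if $A$ and $B$ are irreducible and $\graph(A)\subseteq\graph(B)$.
\end{definition}

We first extend the criterion of \cite{MS} from stationary strategies to \emph{Markov} strategies, which may depend on the round number but not on past actions.

\begin{theorem}\label{thm:markov}
Let $A$ and $B$ be irreducible. The Perron equilibrium is the only NE of the RUC game $(A,B)$ in Markov strategies iff $(A,B)$ is admissible. In that case, every NE not equivalent to it has score greater than $\rho_A$ and cost less than $\rho_B$.
\end{theorem}

Thus any further equilibrium is a form of cooperation. We show that if cooperation is possible at all, then it can benefit the players by definite amounts. With $\Delta_n$ denoting the probability simplex, these amounts are
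\begin{align*}
\gamma(A)&:=\min_{j}\ \min_{y\in\Delta_n:\,y_j=0}\ \max_i\,(Ay-\rho_Ay)_i,\\
\delta(B)&:=\min_{j}\ \min_{x\in\Delta_n:\,x_j=0}\Big((B^Tx)_j+\max_\ell\,(\rho_Bx-B^Tx)_\ell\Big).
\end{align*}
Both are positive for irreducible matrices. Given the Perron root, each is the least of the values of $n$ linear programs. This yields our main uniqueness theorem, which places no restriction on strategies. Inequalities between matrices are entrywise.

\begin{theorem}\label{thm:unique}
Let $A$ and $B$ be irreducible. The NE of the RUC game $(A,B)$ is unique up to equivalence if $n=2$, or if
\begin{equation}\label{eq:criterion}
A\le B\quad\text{and}\quad\rho_B-\rho_A<\gamma(A)+\delta(B).
\end{equation}
\end{theorem}

The uniqueness theorem of \cite{MS} is the case $A=B$. Since scaling $B$ does not change the equilibria, it is enough that some positive multiple of $B$ satisfies \eqref{eq:criterion}.

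\begin{corollary}\label{cor:near}
Let $A$ be irreducible. The NE of the RUC game $(A,B)$ is unique up to equivalence in each of the following cases:
\begin{enumerate}
\item $A\le B$ and $\rho_B-\rho_A\le a+b$, where $a$ and $b$ are the least off-diagonal entries of $A$ and $B$.
\item $B$ is non-negative and sufficiently close to $A$.
\end{enumerate}
\end{corollary}

In general, though, the answer to the first question is negative. Changing one diagonal entry, which affects neither digraph, is enough to destroy uniqueness.

\begin{theorem}\label{thm:nonunique}
Let $(A,B)$ be admissible with $n\ge3$, and let $k$ be any action. For all sufficiently large $\tau$, the RUC game obtained by adding $\tau$ to $B_{k,k}$ has an NE that is not equivalent to its Perron equilibrium.
\end{theorem}

The next theorem shows that \eqref{eq:criterion} is tight. It also shows that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test like that of Theorem~\ref{thm:markov} characterizes uniqueness among all strategies.

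\begin{theorem}\label{thm:hard}
Consider RUC games in which $A$ is the all-ones matrix and $B$ has rational entries in $[1,4]$.
\begin{enumerate}
\item For every even $n\ge6$, some such game has non-equivalent NE and satisfies
\[ \rho_B-\rho_A=\gamma(A)+\delta(B)=\Big(1+\frac1{n-2}\Big)(a+b), \]
with $a$ and $b$ as in Corollary~\ref{cor:near}.
\item It is coNP-hard to decide whether the NE of such a game is unique up to equivalence.
\end{enumerate}
\end{theorem}

We then turn to the second question. Let $A$ and $B$ be non-negative $m\times n$ matrices and let $C\in[0,1]^{m\times n}$ be a \emph{collision matrix}. In the game $(A,B,C)$, a round with actions $(i,j)$ is the last one with probability $C_{i,j}$. The RUC game $(A,B)$ is the case $C=I$.

\begin{theorem}\label{thm:dichotomy}
For a collision matrix $C$, the following are equivalent.
\begin{enumerate}
\item[(a)] The game $(A,B,C)$ has an NE for all non-negative $A$ and $B$.
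\item[(b)] The game $(A,A,C)$ has an NE for all non-negative $A$.
\item[(c)] Every column of $C$ has at most one positive entry, or every row of $C$ is either zero or entrywise positive.
\end{enumerate}
If these hold and $C$ has no zero row, then the NE can be chosen stationary.
\end{theorem}

In particular, every RUC game has a stationary NE, with no irreducibility assumption. For players confined to stationary strategies, this special case was proved by a different construction in \cite[Appendix E]{MS}. For the other collision matrices, we have the following.

\begin{theorem}\label{thm:approx}
Let $A,B$ be non-negative and $C$ be any collision matrix. Then $(A,B,C)$ has an $\eps$-approximate NE for every $\eps>0$. If $C$ has no zero row, it can be chosen stationary. If moreover $B+C$ is entrywise positive, there is an exact stationary NE.
\end{theorem}

\subsection{Related Work}

The closest work is \cite{MS}, and we know of no later progress on its two questions. Our study of uniqueness uses two standard ideas from repeated games. The first is to split an equilibrium payoff into a first round and equilibrium continuation payoffs, as in Abreu, Pearce and Stacchetti \cite{APS}. The second is Friedman's trigger strategy \cite{Friedman}. For one-shot bimatrix games, the hardness of deciding uniqueness is due to Gilboa and Zemel \cite{GZ}.

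The game $(A,B,C)$ is a stochastic game with one non-absorbing state. For limiting-average payoffs, such games have $\eps$-equilibria, by Vrieze and Thuijsman \cite{VT}. Flesch, Thuijsman and Vrieze \cite{FTV} obtained stationary $\eps$-equilibria when payoffs are received only on absorption, which in our notation means that $A$ and $B$ vanish wherever $C$ does. We borrow their idea of playing worse actions with probabilities of smaller order, and implement it with a logit response \cite{MP}. Exact equilibria for total payoffs are known under assumptions that make the game end whatever the players do \cite{DP}. In our games, payoffs accumulate in every round, play may last forever, and totals may be infinite. The condition $B+C>0$ is the analogue of the one used by Kemeny, Morgenstern and Thompson \cite{KMT} for von Neumann's growth model.

It has been known since Everett \cite{Everett} that zero-sum games that may last forever can lack optimal strategies, and our counterexample in Section~\ref{sec:nonexistence} is of this familiar kind. Bordais, Bouyer and Le Roux \cite{BBL} characterized the local interactions that guarantee optimal strategies in zero-sum concurrent reachability games. Theorem~\ref{thm:dichotomy} is similar in spirit, but concerns non-zero-sum games with running payoffs.

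\section{Preliminaries}

\subparagraph{Notation.}
\begin{enumerate}
\item $\toN:=\{1,\dots,n\}$. The vector $\ev_i$ is the $i$th unit vector, $\one$ is the all-ones vector, and $J$ is the all-ones matrix.
\item We write $z>0$ if all entries of $z$ are positive.
\item We use the conventions $0/0=0$, $\infty\cdot0=0$, and $s/0=\infty$ for $s>0$.
\end{enumerate}

\subparagraph{Strategies and equilibria.}
A \emph{history} is a list of the action pairs played so far in a game that has not ended. A \emph{strategy} assigns a distribution over actions to each history. By Kuhn's theorem, this describes the same behaviour as the distributions over deterministic strategies used in \cite{MS}. The description of equivalence to the Perron equilibrium given in the Introduction is the one in \cite[Section 4.3]{MS}. A \emph{stationary} strategy uses one distribution at all histories, and we identify it with that distribution.

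For a non-negative matrix $M$, let $e^{(M)}(f,g)\in[0,\infty]$ be the expected sum of $M_{i,j}$ over all rounds when the max and min players use $f$ and $g$. In particular, $e^{(C)}(f,g)$ is the probability that the game ends. For stationary strategies, summing a geometric series gives $e^{(M)}(x,y)=x^TMy/x^TCy$. The pair $(f,g)$ is an \emph{$\eps$-approximate NE} if for all $f'$ and $g'$,
\[ e^{(A)}(f',g)\le(1+\eps)\,e^{(A)}(f,g),\qquad e^{(B)}(f,g')\ge e^{(B)}(f,g)/(1+\eps). \]
An NE is the case $\eps=0$. Deviations are always unrestricted.

\subparagraph{Best responses.}
Against a stationary opponent, repeating a single action gives
\[ r_i(y):=\frac{(Ay)_i}{(Cy)_i}\qquad\text{or}\qquad c_j(x):=\frac{(B^Tx)_j}{(C^Tx)_j}. \]
No other strategy does better than the best such action.

\begin{lemma}\label{lem:br}
For stationary $x$ and $y$, we have $\max_f e^{(A)}(f,y)=\max_ir_i(y)$ and $\min_ge^{(B)}(x,g)=\min_jc_j(x)$. Every stationary strategy supported on minimizers of $c_j(x)$ is a best response to $x$.
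\end{lemma}
\begin{proof}
Let $v:=\max_ir_i(y)$. We may assume $v<\infty$, so that $Ay\le vCy$. If $N_i$ is the expected number of times that $f$ plays $i$, then
\[ e^{(A)}(f,y)=\sum_iN_i(Ay)_i\le v\sum_iN_i(Cy)_i=v\,e^{(C)}(f,y)\le v. \]
Let $w:=\min_jc_j(x)$. We may assume $w>0$, so that $B^Tx>0$. If $g$ has finite cost, then the expected number $N_j$ of times it plays $j$ is finite for each $j$. The game then ends almost surely, so $\sum_jN_j(C^Tx)_j=1$. Hence $w<\infty$ and $e^{(B)}(x,g)=\sum_jN_j(B^Tx)_j\ge w$.

The last claim is trivial if $w=\infty$. Otherwise each minimizer satisfies $(B^Tx)_j=w(C^Tx)_j$, so any mixture of minimizers costs at most $w$.
\end{proof}

\subparagraph{Perron vectors.}
We use the Perron--Frobenius theorem \cite{Meyer} in the following form. Every non-negative square matrix has a non-negative eigenvector with a non-negative eigenvalue. If $M$ is irreducible, then its spectral radius $\rho_M>0$ is a simple eigenvalue with positive left and right eigenvectors. The following consequence is standard.

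\begin{lemma}\label{lem:pf}
Let $M$ be irreducible and let $z\ge0$ be non-zero. If $Mz\le\lambda z$, then $\lambda\ge\rho_M$ and $z>0$. If $Mz\ge\lambda z$, then $\lambda\le\rho_M$. In either case, if $\lambda=\rho_M$, then $z$ is a multiple of the right Perron vector. In particular, $M_{j,j}<\rho_M$ for all $j$.
\end{lemma}
\begin{proof}
The left Perron vector $u>0$ satisfies $u^T(Mz-\lambda z)=(\rho_M-\lambda)u^Tz$. This gives both inequalities, and gives $Mz=\rho_Mz$ when $\lambda=\rho_M$. If $Mz\le\lambda z$, then no edge of $\graph(M)$ enters $\support(z)$ from outside, so $z>0$. For the last claim, take $z=\ev_j$ and $\lambda=M_{j,j}$.
\end{proof}

\section{Nash Equilibria in Non-Zero-Sum RUC Games}

In this section $C=I$, and $(A,B)$ is admissible unless stated otherwise. Besides $x^*$ and $y^*$, we need the left Perron vector $p\in\Delta_n$ of $A$ and the right Perron vector $q\in\Delta_n$ of $B$.

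\subsection{Equilibrium Payoffs}

Apply Lemma~\ref{lem:br} to the games $(A,A)$ and $(B,B)$. It shows that the stationary strategy $p$ guarantees a score of at least $\rho_A$, and that $q$ guarantees a cost of at most $\rho_B$. Admissibility gives $A\le K(B+I)$ for some constant $K$, and so $e^{(A)}\le K(e^{(B)}+1)$.

Let $\Ecal$ be the closure of the set of (score, cost) pairs of all NE. By these bounds, $\Ecal$ is a compact subset of $[\rho_A,\infty)\times[0,\rho_B]$. It contains $(\rho_A,\rho_B)$.

\begin{definition}
A \emph{decomposition} of $(v,w)$ consists of $x,y\in\Delta_n$, with supports $S$ and $T$, and points $(V_{i,j},W_{i,j})\in\Ecal$ for $i\ne j$, such that
\begin{align}
v&=(Ay)_i+\sum_{j\ne i}y_jV_{i,j}\quad(i\in S),&
w&=(B^Tx)_j+\sum_{i\ne j}x_iW_{i,j}\quad(j\in T),\label{eq:indiff}\\
v&\ge\rho_A+\max_i\,(Ay-\rho_Ay)_i,&
w&\le\rho_B-\max_j\,(\rho_Bx-B^Tx)_j.\label{eq:dev}
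\end{align}
\end{definition}

\begin{lemma}\label{lem:dec}
Let $(f,g)$ be an NE whose first-round distributions $x,y$ have supports $S,T$. For $(i,j)\in S\times T$ with $i\ne j$, the continuation of $(f,g)$ after $(i,j)$ is an NE. The payoffs of $(f,g)$ have a decomposition consisting of $x$, $y$ and, on these pairs, the continuation payoffs. Moreover, every point of $\Ecal$ has a decomposition.
\end{lemma}
\begin{proof}
The payoffs $(v,w)$ of $(f,g)$ are finite, and the history $(i,j)$ has positive probability. A profitable deviation after it would thus be profitable in the whole game. So the continuation is an NE. Let $(V_{i,j},W_{i,j})$ be its payoffs, and use $(\rho_A,\rho_B)$ for pairs outside $S\times T$.

The first right-hand side in \eqref{eq:indiff} is the score from playing $i$ and then following $f$. These scores are at most $v$ and their $x$-average is $v$, so they equal $v$ on $S$. Playing any $i$ and then switching to $p$ scores at least $(Ay)_i+(1-y_i)\rho_A$, which gives the first half of \eqref{eq:dev}. The same arguments apply to the min player, with $q$ in place of $p$.

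For a limit of NE payoffs, take a convergent subsequence of their decompositions. The supports of the limits $x,y$ are eventually contained in the supports along the subsequence. Hence \eqref{eq:indiff} and \eqref{eq:dev} hold in the limit.
\end{proof}

Next we show that either player's payoff identifies the Perron equilibrium.

\begin{lemma}\label{lem:pareto}
An NE with score $\rho_A$, or with cost $\rho_B$, is equivalent to the Perron equilibrium.
\end{lemma}
\begin{proof}
Let $h$ range over the histories reached with positive probability. By induction, Lemma~\ref{lem:dec} applies to the continuation at each $h$. Let $v_h,w_h$ be its payoffs and $x^h,y^h$ its first-round distributions.

Suppose the score is $\rho_A$. If $v_h=\rho_A$, then \eqref{eq:dev} gives $Ay^h\le\rho_Ay^h$, so $y^h=y^*$ by Lemma~\ref{lem:pf}. Then \eqref{eq:indiff} reads $\sum_{j\ne i}y^*_j(V_{i,j}-\rho_A)=0$ for $i\in S$, and all its terms are non-negative. By induction, $v_h=\rho_A$ and $y^h=y^*$ for all $h$.

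Let $\mu:=\inf_hw_h\le\rho_B$. Since $y^h>0$, \eqref{eq:indiff} gives $w_h\ge(B^Tx^h)_j+(1-x^h_j)\mu$ for every $j$. Averaging with weights $q_j$, we get
\[ w_h\ge\mu+(\rho_B-\mu)\,q^Tx^h\ge\mu+(\rho_B-\mu)\min_jq_j. \]
Taking the infimum over $h$ shows that $\mu=\rho_B$. Now \eqref{eq:dev} gives $B^Tx^h\ge\rho_Bx^h$, so $x^h=x^*$ for all $h$. As $x^*,y^*>0$, every collision-free history is reached, and the NE is equivalent to the Perron equilibrium.

Suppose instead that the cost is $\rho_B$. The same induction gives $w_h=\rho_B$ and $x^h=x^*$ for all $h$. Let $\nu:=\sup_hv_h$, which is finite. Then $v_h\le(Ay^h)_i+(1-y^h_i)\nu$ for every $i$. Averaging with weights $p_i$ gives $v_h\le\nu-(\nu-\rho_A)\min_ip_i$. Hence $\nu=\rho_A$, and the first case applies.
\end{proof}

\subsection{Uniqueness of Markov Equilibrium}

Each round of a Markov equilibrium is an equilibrium of the one-shot game with matrices $A-vI$ and $B-wI$, where $v,w$ are the continuation payoffs. We begin with a lemma about these games.

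\begin{lemma}\label{lem:stage}
Let $v\ge\rho_A$, $w\le\rho_B$, $x,y\in\Delta_n$ and $\alpha,\beta\in\mathbb{R}$. Suppose that $Ay-vy\le\alpha\one$ with equality on $S:=\support(x)$, and $B^Tx-wx\ge\beta\one$ with equality on $T:=\support(y)$. If $\beta\le0$, then $\beta=0$ and $w=\rho_B$.
\end{lemma}
\begin{proof}
We claim that $y>0$. If $\alpha\le0$, this follows from Lemma~\ref{lem:pf}, so let $\alpha>0$. For $j\in T\setminus S$ we have $(B^Tx)_j=\beta\le0$. Thus $B_{i,j}=0$ for all $i\in S$, and so $A_{i,j}=0$ by admissibility. Let $z$ agree with $y$ on $S$ and vanish elsewhere. Then $(Az)_i=(Ay)_i=vz_i+\alpha$ for $i\in S$. Hence $z\ne0$ and $Az\ge\rho_Az$. Lemma~\ref{lem:pf} gives $z>0$, which proves the claim.

Therefore $B^Tx-wx=\beta\one$. Multiplying by $q^T$ gives $(\rho_B-w)q^Tx=\beta$. The left side is non-negative and $q^Tx>0$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
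If $(A,B)$ is not admissible, then $A_{i,j}>0=B_{i,j}$ for some $i\ne j$. As observed in \cite[Lemma 16]{MS}, $(\ev_i,\ev_j)$ is then an NE, with infinite score and zero cost.

Let $(A,B)$ be admissible. The statement about payoffs follows from Lemma~\ref{lem:pareto}. Consider a Markov NE that plays $(x^t,y^t)$ in round $t$, with payoffs $(v_t,w_t)$ from that round on. If round $t$ is reached and a collision in it is certain, then $v_t=A_{j,j}<\rho_A$ for some $j$, contradicting Lemma~\ref{lem:dec}. So every round is reached with positive probability, and $(v_t,w_t)\in\Ecal$ for all $t$.

No player gains by changing her action in round $t$ alone. This says that the vector inequalities of Lemma~\ref{lem:stage}, with their equality conditions, hold for
\[ (x,y,v,w,\alpha,\beta)=(x^t,\,y^t,\,v_{t+1},\,w_{t+1},\,v_t-v_{t+1},\,w_t-w_{t+1}). \]
The lemma rules out $\beta<0$, so $w_t$ decreases to a limit $w_\infty$. The tuples are bounded, and any limit point of them satisfies the same hypotheses with $w=w_\infty$ and $\beta=0$. Hence $\rho_B=w_\infty\le w_1\le\rho_B$. By Lemma~\ref{lem:pareto}, $(x^t,y^t)=(x^*,y^*)$ for all $t$.
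\end{proof}

\subsection{Uniqueness of Nash Equilibrium up to Equivalence}

We now allow all strategies. First we bound the two constants in \eqref{eq:criterion}.

\begin{lemma}\label{lem:const}
Let $a$ and $b$ be the least off-diagonal entries of $A$ and $B$. Then $\gamma(A)>0$, $\gamma(A)\ge a$, and $\delta(B)>b$.
\end{lemma}
\begin{proof}
The minima defining $\gamma$ and $\delta$ are attained. If $y_j=0$, then $\max_i(Ay-\rho_Ay)_i$ is positive by Lemma~\ref{lem:pf}, and it is at least $(Ay)_j\ge a$. If $x_j=0$, then $\max_\ell(\rho_Bx-B^Tx)_\ell$ is positive by the same lemma, and $(B^Tx)_j\ge b$.
\end{proof}

The main step compares the two players' favourite points of $\Ecal$. At the max player's favourite point, the min player must sometimes pick an action that cannot collide. At the min player's favourite point, some action must be left unguarded. Each of these concessions has to be paid for.

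\begin{lemma}\label{lem:gap}
Suppose some NE is not equivalent to the Perron equilibrium. Let $(\vtop,w^\circ)\in\Ecal$ have the largest score, and let $(v^\circ,\wbot)\in\Ecal$ have the least cost.
\begin{enumerate}
\item[(i)] In every decomposition of $(\vtop,w^\circ)$, we have $T\not\subseteq S$.
\item[(ii)] In every decomposition of $(v^\circ,\wbot)$, we have $(B^Tx)_j\le\wbot x_j$ for $j\in T$, and $T\ne\toN$.
\item[(iii)] $v^\circ\ge\rho_A+\gamma(A)$ and $\wbot\le\rho_B-\delta(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pareto}, $\vtop>\rho_A$ and $\wbot<\rho_B$.

(i) For $i\in S$, \eqref{eq:indiff} gives $\vtop\le(Ay)_i+(1-y_i)\vtop$, that is, $(Ay)_i\ge\vtop y_i$. This inequality is trivial for $i\notin T$. So $T\subseteq S$ would give $Ay\ge\vtop y$, contradicting Lemma~\ref{lem:pf}.

(ii) For $j\in T$, \eqref{eq:indiff} gives $\wbot\ge(B^Tx)_j+(1-x_j)\wbot$, which is the stated inequality. If $T=\toN$, then $B^Tx\le\wbot x$, again contradicting Lemma~\ref{lem:pf}.

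(iii) In a decomposition of $(v^\circ,\wbot)$, the vector $y$ has a zero entry by (ii). So \eqref{eq:dev} gives $v^\circ\ge\rho_A+\gamma(A)$. Now take a decomposition of $(\vtop,w^\circ)$ and pick $j\in T\setminus S$. Since $x_j=0$, \eqref{eq:indiff} and \eqref{eq:dev} give
\[ (B^Tx)_j+\wbot\ \le\ w^\circ\ \le\ \rho_B-\max_\ell\,(\rho_Bx-B^Tx)_\ell. \]
Hence $\wbot\le\rho_B-\delta(B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Under either hypothesis, $(A,B)$ is admissible. Suppose uniqueness fails, and let $(v^\circ,\wbot)$ be as in Lemma~\ref{lem:gap}.

If $A\le B$, then $v\le w$ throughout $\Ecal$. Hence $\rho_A+\gamma(A)\le v^\circ\le\wbot\le\rho_B-\delta(B)$, so \eqref{eq:criterion} cannot hold.

If $n=2$, then a decomposition of $(v^\circ,\wbot)$ has $y=\ev_j$ and $(B^Tx)_j\le\wbot x_j$ for some $j$. Both off-diagonal entries of $B$ are positive, so $x_j>0$. Then \eqref{eq:indiff} gives $v^\circ=A_{j,j}<\rho_A$, a contradiction.
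\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
The first case follows from Theorem~\ref{thm:unique} and Lemma~\ref{lem:const}. For the second, fix $\lambda>1$ with $(\lambda-1)\rho_A<\gamma(A)$. Every non-negative $B$ close enough to $A$ satisfies $A\le\lambda B$ and $\lambda\rho_B-\rho_A<\gamma(A)$. Apply Theorem~\ref{thm:unique} to $(A,\lambda B)$.
\end{proof}

\subsection{Non-Uniqueness of Nash Equilibrium}

Our other equilibria alternate two kinds of rounds. In a \emph{truce}, the players use disjoint sets of actions, so the max player scores safely. In a \emph{contest}, they both use the same proper subset of actions, which makes a collision more likely. The Perron equilibrium serves as the punishment.

\begin{lemma}\label{lem:plan}
Let $(x^t,y^t,v_t,w_t)_{t\ge1}$ be a periodic sequence in $\Delta_n\times\Delta_n\times\mathbb{R}^2$. Let $S_t,T_t$ be the supports of $x^t,y^t$. Suppose that $S_t=T_t$ for some $t$, and that for all $t$,
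\begin{align*}
v_t&=(Ay^t)_i+(1-y^t_i)v_{t+1}\quad(i\in S_t),& v_t&\ge(Ay^t)_i+(1-y^t_i)\rho_A\quad(i\notin S_t),\\
w_t&=(B^Tx^t)_j+(1-x^t_j)w_{t+1}\quad(j\in T_t),& w_t&\le(B^Tx^t)_j+(1-x^t_j)\rho_B\quad(j\notin T_t).
\end{align*}
Then there is an NE with score $v_1$ and cost $w_1$.
\end{lemma}
\begin{proof}
The players use $(x^t,y^t)$ in round $t$ as long as all earlier actions lay in the prescribed supports. Otherwise they switch to $(x^*,y^*)$ forever.

Let the max player follow this rule, and let the min player use any strategy. In a round with $S_t=T_t$ before the switch, the min player either risks a collision or causes the switch. After the switch she risks a collision in every round. These risks are bounded away from zero, so the game ends almost surely.

At the start of round $t$, let $\Phi_t$ be $0$ if the game has ended. Otherwise let it be $w_t$ before the switch and $\rho_B$ after it. By the hypotheses and $B^Tx^*=\rho_Bx^*$, the conditional expectation of the cost of round $t$ plus $\Phi_{t+1}$ is at least $\Phi_t$. Equality holds if the min player also follows the rule. Since $\Phi_t$ is bounded and the game ends almost surely, $\mathbb{E}(\Phi_t)\to0$. Summing over $t$ shows that her cost is at least $w_1$, with equality if she follows the rule. The argument for the max player is the same with the inequalities reversed.
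\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonunique}]
Pick $\ell\ne k$ with $A_{k,\ell}>0$. Then also $B_{k,\ell}>0$. Pick a set $X$ of two actions other than $k$, and an integer $r$ with $rA_{k,\ell}\ge\rho_A+\max_{i,j}A_{i,j}$. Writing $A[X,X]$ for the principal submatrix on $X$, define the irreducible $2\times2$ matrices
\[ A':=A[X,X]+rA_{k,\ell}(J-I),\qquad B':=B[X,X]+rB_{k,\ell}(J-I). \]
Let $v:=\rho_{A'}$ and $w:=\rho_{B'}$. Then $v\ge rA_{k,\ell}$ by Lemma~\ref{lem:pf}. Let $y$ be the right Perron vector of $A'$ and $x$ the left Perron vector of $B'$, viewed as elements of $\Delta_n$ with support $X$. None of these depends on $\tau$. Take any $\tau\ge w+rB_{k,\ell}$.

We apply Lemma~\ref{lem:plan} to the modified game. A period consists of the contest $(x,y,v,w)$, followed by the $r$ truces
\[ (\ev_k,\ \ev_\ell,\ v+sA_{k,\ell},\ w+sB_{k,\ell}),\qquad s=r,r-1,\dots,1. \]
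The equalities are immediate for the truces. For the contest and $i\in X$,
\[ (Ay)_i+(1-y_i)(v+rA_{k,\ell})=(A'y)_i+(1-y_i)v=v, \]
and likewise for the min player.

The max player's inequalities hold because $v_t\ge\rho_A+\max_{i,j}A_{i,j}$. For the min player, an action $j\notin T_t$ either has $x^t_j=0$, or equals $k$ during a truce. The modified cost matrix has Perron root at least $\tau$ and $(k,k)$ entry at least $\tau$. In both cases the right-hand side is therefore at least $\tau\ge w_t$. We obtain an NE with score $v>\rho_A$.
\end{proof}

\begin{example}
Let $A$ be the $3\times3$ all-ones matrix, and let $B$ equal $A$ except that $B_{3,3}=6$. The Perron equilibrium has score $3$ and cost $4+\sqrt6$. The proof above repeats one round of uniform play on $\{1,2\}$ and two rounds of the pair $(3,1)$. This gives an NE with score $4$ and cost $4$.
\end{example}

\subsection{Hardness of Deciding Uniqueness}

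We now construct games on the boundary of \eqref{eq:criterion}. There Lemma~\ref{lem:gap}(iii) must hold with equality, and this forces contests to take place on a large independent set.

Let $n\ge4$ be even, and let $G$ be a simple undirected graph on $\toN[n-1]$ with no isolated vertices. Define the $n\times n$ matrix $H$ by $H_{i,j}:=1/\deg(j)$ if $\{i,j\}$ is an edge, $H_{n,n}:=1$, and $H_{i,j}:=0$ otherwise. Each column of $H$ sums to 1. Let
\[ \tau:=\frac{n}{n-2},\qquad A:=J,\qquad B:=J+H+\tau\,\ev_n\one^T. \]
The entries of $B$ lie in $[1,4]$. Both matrices have constant column sums, so $\rho_A=n$ and $\rho_B=n+1+\tau$. Also $\gamma(A)=1$.

Suppose $x\in\Delta_n$ has a zero entry, and let $x_\ell$ be its largest entry. Then $x_\ell\ge1/(n-1)$ and $(H^Tx)_\ell\le x_\ell$. Since $(n+\tau)/(n-1)=\tau$, we get
\begin{equation}\label{eq:boundary}
(\rho_Bx-B^Tx)_\ell\ge(n+\tau)x_\ell-1-\tau x_n\ge\tau-1-\tau x_n.
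\end{equation}
As $(B^Tx)_j\ge1+\tau x_n$ for all $j$, it follows that $\delta(B)\ge\tau$.

\begin{lemma}\label{lem:reduction}
This game has an NE that is not equivalent to the Perron equilibrium iff $G$ has an independent set of size $n/2+1$.
\end{lemma}
\begin{proof}
$\impliedby$: Let $X$ be such a set. We apply Lemma~\ref{lem:plan} with period two. In odd rounds, both players are uniform on $X$, and $v_t=w_t=n+1$. In even rounds, the max player is uniform on $\toN[n-1]$, the min player plays $n$, and $v_t=w_t=n+2$.

Both matrices equal 1 on all prescribed pairs. So the equalities reduce to $n+2=1+(n+1)$ and $n+1=1+(1-1/|X|)(n+2)$, which are true. The right-hand sides of the max player's inequalities are at most $1+n$. Those of the min player are at least $1+\rho_B$ in odd rounds. In even rounds they equal
\[ 1+\frac1{n-1}+\frac{n-2}{n-1}(n+1+\tau)=n+2. \]
Hence there is an NE with score $n+1>\rho_A$.

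$\implies$: We use the notation of Lemma~\ref{lem:gap}. Since $A\le B$, every decomposition of a point $(v,w)$ has $V_{i,j}\le W_{i,j}$. Averaging \eqref{eq:indiff} therefore gives
\begin{equation}\label{eq:waste}
w-v\ge x^T(B-A)y=x^THy+\tau x_n.
\end{equation}
In a decomposition of $(\vtop,w^\circ)$, the vector $x$ has a zero entry by Lemma~\ref{lem:gap}(i). So \eqref{eq:dev} and \eqref{eq:boundary} give $w^\circ\le n+2+\tau x_n$. By \eqref{eq:waste}, $\vtop\le n+2$.

Lemma~\ref{lem:gap}(iii) gives $n+1\le v^\circ\le\wbot\le n+1$. Take a decomposition of $(v^\circ,\wbot)$. Since $B$ is positive, Lemma~\ref{lem:gap}(ii) gives $T\subseteq S$. By \eqref{eq:waste}, $x^THy=0$, so $H$ vanishes on $T\times T$. Thus $n\notin T$, and $T$ is independent in $G$. Finally, for $i\in T$, \eqref{eq:indiff} gives
\[ n+1\le1+(1-y_i)\vtop\le1+(1-y_i)(n+2). \]
Hence $y_i\le2/(n+2)$ for all $i\in T$, and so $|T|\ge n/2+1$.
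\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For the first part, let $G$ be a star. Its $n-2\ge n/2+1$ leaves are independent, so uniqueness fails. Theorem~\ref{thm:unique} then gives $1+\tau=\rho_B-\rho_A\ge\gamma(A)+\delta(B)\ge1+\tau$. Here $a=b=1$ and $1+\tau=2+2/(n-2)$, as claimed.

For the second part, write $\ind$ for the independence number. It is NP-hard to decide whether $\ind(G_0)\ge k$ \cite{Karp}, and we may assume that $G_0$ has $N_0\ge2$ vertices, none isolated. Let $d:=N_0-2k+3$. Form $G$ by adding $d$ disjoint three-vertex paths if $d\ge0$, and $|d|$ disjoint triangles otherwise. Let $N$ be the number of vertices of $G$. Each path raises $2\ind(G)-N$ by one and each triangle lowers it by one, so
\[ 2\ind(G)-N=2(\ind(G_0)-k)+3. \]
Thus $n:=N+1$ is even and at least 4, and $\ind(G)\ge n/2+1$ iff $\ind(G_0)\ge k$. Lemma~\ref{lem:reduction} completes the reduction, which takes polynomial time.
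\end{proof}

\section{Nash Equilibria in RUC Games with Collision Matrices}

Now let $A$ and $B$ be arbitrary non-negative $m\times n$ matrices, and let $C$ be a collision matrix. If $A_{i,j}>0=B_{i,j}=C_{i,j}$ for some $(i,j)$, then $(\ev_i,\ev_j)$ is a stationary NE. When proving existence, we may therefore assume that
\begin{equation}\label{eq:dom}
A\le K(B+C)\quad\text{for some constant }K.
\end{equation}

\subsection{Approximate Nash Equilibrium}

Stationary payoffs can be discontinuous where $x^TCy=0$, so a fixed-point theorem does not apply directly. We keep the max player in the interior of her simplex and let the min player respond exactly.

\begin{lemma}\label{lem:sequence}
There are $y\in\Delta_n$ and positive vectors $x^1,x^2,\ldots\in\Delta_m$ such that
\begin{enumerate}
\item[(i)] for every $k$, each $j\in\support(y)$ minimizes $c_j(x^k)$;
\item[(ii)] $e^{(A)}(x^k,y)$ converges to $v:=\max_ir_i(y)\in[0,\infty]$.
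\end{enumerate}
\end{lemma}
\begin{proof}
For $x>0$, let $\BR(x)\subseteq\Delta_n$ be the set of distributions supported on minimizers of $c_j(x)$. Each $c_j$ is continuous on positive vectors: either its denominator is positive, or column $j$ of $C$ is zero and $c_j$ is the constant $0$ or $\infty$. So $\BR$ has a closed graph over the positive vectors, and non-empty convex values.

For $k\ge1$ and $y\in\Delta_n$, define
\[ r^k_i(y):=\frac{(Ay)_i}{(Cy)_i+1/k},\qquad
\sigma^k_i(y):=\frac{\exp(k\,r^k_i(y))}{\sum_\ell\exp(k\,r^k_\ell(y))}. \]
The map $\sigma^k$ is continuous and positive. By Kakutani's theorem, there is $y^k\in\BR(\sigma^k(y^k))$. Let $x^k:=\sigma^k(y^k)$. Pass to a subsequence along which $y^k\to y$ and $\support(y)\subseteq\support(y^k)$. Then (i) holds.

By Lemma~\ref{lem:br}, $e^{(A)}(x^k,y)\le v$, so (ii) holds if $v=0$. Otherwise fix $0<\theta<v$ and let $d:=Ay-\theta Cy$. Pick $i$ with $d_i>0$. Since $(Ay)_i>0$, we have $r^k_i(y^k)\to r_i(y)>\theta$, where the limit may be infinite. If $d_\ell<0$, then $(Cy)_\ell>0$ and $r^k_\ell(y^k)\to r_\ell(y)<\theta$. Hence $x^k_\ell/x^k_i\to0$ for every such $\ell$. For large $k$ we thus have $d^Tx^k>0$, which implies $e^{(A)}(x^k,y)>\theta$. This proves (ii) along the subsequence, which we renumber.
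\end{proof}

For the rest of the existence proofs, fix $x^k$, $y$ and $v$ as in this lemma.

\begin{lemma}\label{lem:infinite}
If $v=\infty$, then the game has an NE. If \eqref{eq:dom} holds and $C$ has no zero row, then the costs $w_k:=e^{(B)}(x^k,y)$ are bounded and $v<\infty$.
\end{lemma}
\begin{proof}
Let $v=\infty$. For each $s\ge1$, choose $k_s$ with $e^{(A)}(x^{k_s},y)\ge2^s$. Let the max player draw $s$ once, with probability $2^{-s}$, and then use $x^{k_s}$ forever. Her expected score against $y$ is infinite. Since $y$ is a best response to each $x^{k_s}$, it is a best response to this lottery. So we have an NE.

If $C$ has no zero row, then uniform play costs the min player at most $L:=\max_i(B\one)_i/(C\one)_i<\infty$. Hence $w_k\le L$. By \eqref{eq:dom}, $e^{(A)}(x^k,y)\le K(L+1)$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Assume \eqref{eq:dom}. If $v<\infty$, then by Lemmas~\ref{lem:br} and~\ref{lem:sequence}, $(x^k,y)$ is an $\eps$-approximate NE for large $k$. With Lemma~\ref{lem:infinite}, this proves the first two claims.

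Now suppose that $C$ has no zero row and $B+C>0$. Pass to a subsequence with $x^k\to x$ and $w_k\to w<\infty$. We have $B^Tx^k\ge w_kC^Tx^k$, with equality on $\support(y)$. In the limit,
\[ B^Tx\ge wC^Tx\qquad\text{and}\qquad x^TBy=w\,x^TCy. \]
As $x^T(B+C)y>0$, we get $x^TCy>0$. Hence $e^{(B)}(x,y)=w$ and $e^{(A)}(x,y)=\lim_ke^{(A)}(x^k,y)=v$. If $(C^Tx)_j>0$, then $c_j(x)\ge w$. If $(C^Tx)_j=0$, then $(B^Tx)_j>0$ and $c_j(x)=\infty$. By Lemma~\ref{lem:br}, $(x,y)$ is an NE.
\end{proof}

The assumption on zero rows is needed for stationarity in Theorems~\ref{thm:dichotomy} and~\ref{thm:approx}.

\begin{example}
Let $C=\big(\begin{smallmatrix}0&0\\0&1\end{smallmatrix}\big)$ and $A=B=\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$. Then $\max_ir_i(y)=\infty$ for every $y$, and $\min_jc_j(x)<\infty$ for every $x$. So no stationary pair is an $\eps$-approximate NE, for any $\eps$.
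\end{example}

\subsection{Existence of Nash Equilibrium}

We treat the two alternatives of Theorem~\ref{thm:dichotomy}(c) in turn. In the first, an eigenvector lets us reweight $y$ so that every positive vector is an exact best response to it.

\begin{lemma}\label{lem:columns}
If every column of $C$ has at most one positive entry, then $(A,B,C)$ has an NE. It can be chosen stationary if $C$ has no zero row.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:infinite}, it suffices to find a stationary NE when $v<\infty$. Then $Ay\le vCy$. Let $U:=\support(Cy)$. If $U$ is empty, then $Ay=0$ and $(x^1,y)$ is an NE.

Otherwise, for $\ell\in U$, let $y^{(\ell)}$ agree with $y$ on the columns $j$ with $C_{\ell,j}>0$ and vanish elsewhere. The hypothesis on $C$ gives $Cy^{(\ell)}=(Cy)_\ell\,\ev_\ell$. Also $Ay^{(\ell)}\le Ay$, so $Ay^{(\ell)}$ vanishes outside $U$. Define the non-negative $U\times U$ matrix
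\[ M_{i,\ell}:=(Ay^{(\ell)})_i/(Cy)_i. \]
Take a non-zero $u\ge0$ with $Mu=\lambda u$. Scale it so that $z:=\sum_{\ell\in U}u_\ell y^{(\ell)}$ lies in $\Delta_n$. Then $Az=\lambda Cz$ and $Cz\ne0$. Since $x^1>0$, we get $e^{(A)}(x^1,z)=\lambda=\max_ir_i(z)$. Since $\support(z)\subseteq\support(y)$, the strategy $z$ is a best response to $x^1$. So $(x^1,z)$ is an NE.
\end{proof}

\begin{lemma}\label{lem:rows}
If every row of $C$ is zero or positive, then $(A,B,C)$ has a stationary NE whenever $C\neq0$.
\end{lemma}
\begin{proof}
Assume \eqref{eq:dom}. Let $R\ne\emptyset$ be the set of positive rows and $Z$ the set of zero rows. By Theorem~\ref{thm:approx}, the restriction of the game to $R$ and any non-empty set of columns has a stationary NE. If $A$ vanishes on the rows in $Z$, then such an NE of the restriction to $R\times\toN$ is an NE of the whole game.

Otherwise, let $u$ be uniform on $Z$ and let $Y:=\{j:(B^Tu)_j=0\}$. If $Y$ is empty, then every strategy has infinite cost against $u$. Pick $j$ with $(A^Tu)_j>0$. Then $(u,\ev_j)$ has infinite score and is an NE.

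If $Y$ is not empty, take a stationary NE $(x',y')$ of the restriction to $R\times Y$. Let $x^\eta:=\eta x'+(1-\eta)u$ for $\eta\in(0,1)$. By \eqref{eq:dom}, all three matrices vanish on $Z\times Y$. So $x^\eta$ is a best response to $y'$, and $c_j(x^\eta)=c_j(x')<\infty$ for $j\in Y$. For $j\notin Y$, we have $c_j(x^\eta)\to\infty$ as $\eta\to0$. Hence $(x^\eta,y')$ is an NE for small $\eta$.
\end{proof}

\subsection{Non-Existence of Nash Equilibrium}\label{sec:nonexistence}

Three entries of $C$ suffice to obstruct existence.

\begin{lemma}\label{lem:none}
Suppose $C_{1,1}>0$, $C_{2,1}>0$ and $C_{1,2}=0$. Then for some non-negative $A$, the game $(A,A,C)$ has no NE.
\end{lemma}
\begin{proof}
Let the first row of $A$ be $(C_{1,1},0,1,\dots,1)$, the second be $(0,1,1,\dots,1)$, and all others be zero. For $x=(1-\eta)\ev_1+\eta\ev_2$ with $\eta\in(0,1)$, we have $c_j(x)\ge1$ for $j\ge2$. Also $c_1(x)\to1$ as $\eta\to0$. By Lemma~\ref{lem:br}, any NE $(f,g)$ has score at least 1. Since the game is zero-sum, $f$ then scores at least 1 against every strategy.

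Let $f$ play against the constant action 2. Only row 2 scores against this action. So there is a first round $t$ in which, with some probability $\pi>0$, the game is still running and $f$ plays row 2. Let $g'$ play 2 before round $t$, and 1 from round $t$ on. Against $g'$, almost surely nothing is scored before round $t$. From round $t$ on, only row 1 scores, and it scores $C_{1,1}$. Hence $e^{(A)}(f,g')$ is the probability that the game ends on the pair $(1,1)$. But the game ends on $(2,1)$ in round $t$ with probability $\pi C_{2,1}>0$. So $e^{(A)}(f,g')<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Lemmas~\ref{lem:columns} and~\ref{lem:rows} show that (c) implies (a), with the former covering $C=0$. They also give the claim about stationarity. Clearly (a) implies (b).

Suppose (c) fails. Then some column has positive entries in two rows $i$ and $i'$, and some row $\ell$ has both a zero and a positive entry. If row $i$ has a zero, then Lemma~\ref{lem:none} applies to rows $i,i'$ after renumbering rows and columns. Otherwise row $i$ is positive, and the lemma applies to rows $\ell,i$. In both cases (b) fails.
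\end{proof}

\section{Discussion}

For admissible matrices, the Perron equilibrium is the only Markov NE and is the worst NE for both players. Any other NE requires players who react to past actions. Such equilibria do not exist with two actions or near an irreducible zero-sum game, but they do exist in general, and detecting them is NP-hard. For general collision rules, the zero pattern of $C$ determines whether exact equilibria exist for all non-negative payoffs.

Some questions remain. We have not shown that deciding uniqueness lies in coNP, and our hard instances lie exactly on the boundary of \eqref{eq:criterion}, so an approximate version of the problem may be easier. When $C$ violates Theorem~\ref{thm:dichotomy}(c), it would also be interesting to determine the complexity of deciding whether a given game has an NE.

\begin{thebibliography}{99}

\bibitem{APS}
Dilip Abreu, David Pearce, and Ennio Stacchetti.
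Toward a theory of discounted repeated games with imperfect monitoring.
\emph{Econometrica}, 58(5):1041--1063, 1990.

\bibitem{BBL}
Benjamin Bordais, Patricia Bouyer, and St\'ephane Le Roux.
Optimal strategies in concurrent reachability games, 2021. arXiv:2110.14724.

\bibitem{DP}
Fran\c{c}ois Dufour and Tom\'as Prieto-Rumeau.
Nash equilibria for total expected reward absorbing Markov games: the constrained and unconstrained cases, 2023. arXiv:2305.04514.

\bibitem{Everett}
Hugh Everett.
Recursive games.
In \emph{Contributions to the Theory of Games III}, pages 47--78. Princeton University Press, 1957.

\bibitem{FTV}
J\'anos Flesch, Frank Thuijsman, and O.~J. Vrieze.
Recursive repeated games with absorbing states.
\emph{Mathematics of Operations Research}, 21(4):1016--1022, 1996.

\bibitem{Friedman}
James~W. Friedman.
A non-cooperative equilibrium for supergames.
\emph{The Review of Economic Studies}, 38(1):1--12, 1971.

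\bibitem{GZ}
Itzhak Gilboa and Eitan Zemel.
Nash and correlated equilibria: Some complexity considerations.
\emph{Games and Economic Behavior}, 1(1):80--93, 1989.

\bibitem{Karp}
Richard~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KMT}
John~G. Kemeny, Oskar Morgenstern, and Gerald~L. Thompson.
A generalization of the von Neumann model of an expanding economy.
\emph{Econometrica}, 24(2):115--135, 1956.

\bibitem{MP}
Richard~D. McKelvey and Thomas~R. Palfrey.
Quantal response equilibria for normal form games.
\emph{Games and Economic Behavior}, 10(1):6--38, 1995.

\bibitem{Meyer}
Carl~D. Meyer.
\emph{Matrix Analysis and Applied Linear Algebra}, Chapter 8. SIAM, 2000.

\bibitem{MS}
Aniket Murhekar and Eklavya Sharma.
Nash equilibria of two-player matrix games repeated until collision, 2023. arXiv:2309.15870.

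\bibitem{VT}
O.~J. Vrieze and Frank Thuijsman.
On equilibria in repeated games with absorbing states.
\emph{International Journal of Game Theory}, 18:293--310, 1989.

\end{thebibliography}
\end{document}
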